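\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[1]{\widehat{#1}}
\newcommand{\coNP}{\mathsf{coNP}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\sign}{sign}

\title[A gap theorem for hitting affine families of polyhedra]{A Gap Theorem for Hitting Affine Families of Convex Polyhedra, with an Application to Finite Adaptability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An affinely parameterized family of convex polyhedra may or may not have a finite hitting set. We ask how large its hitting number can be when it is finite. We prove that it is at most doubly exponential in the size of the description of the family, that doubly exponential values occur, and that it is at most singly exponential when either the dimension of the polyhedra or the number of parameters is constant. No boundedness or strict feasibility is assumed, and the doubly exponential bound extends to all semi-algebraic families. We also show that deciding whether the hitting number is finite is complete for the universal theory of the reals, $\coNP$-complete when exactly one of the two dimensions is constant, and polynomial when both are. As an application, we bound the number of policies needed by finite adaptability in robust optimization.
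\end{abstract}

\maketitle

\section{Introduction}

A continuous family of convex polyhedra need not have a finite hitting set, and this paper concerns the boundary between the finite and the infinite case. We first prove a gap theorem: beyond an explicit number of points, allowing more points never helps. We then construct families showing that this number must be doubly exponential. Finally, we determine the complexity of telling the two cases apart.

\subsection{The hitting number of an affine family}

Following Cardinal, Goaoc and Wajsbrot~\cite{CGW}, an \emph{affine family of polyhedra} $P(\Omega)$ consists of the polyhedra
\[
P(\omega)=\{x\in\RR^d\colon A(\omega)x\le b(\omega)\},\qquad \omega\in\Omega\subseteq\RR^p,
\]
where the matrix $A(\omega)\in\RR^{m\times d}$ and the vector $b(\omega)\in\RR^m$ depend affinely on $\omega$. Unless stated otherwise, $d,p\ge1$, the domain $\Omega$ is a nonempty polyhedron given by linear inequalities, and all coefficients in the descriptions of $A$, $b$ and $\Omega$ are integers of absolute value at most $2^L$, for an integer $L\ge 1$. A \emph{hitting set} is a subset of $\RR^d$ that meets every $P(\omega)$. The \emph{hitting number} $\tau=\tau(P(\Omega))$ is the least size of a finite hitting set, and is $\infty$ if there is none.

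Two examples with $d=p=1$ show that finiteness is a delicate matter. The intervals $[2\omega,\omega]$, for $\omega\in[-1,0]$, are nonempty and vary continuously, yet $\tau=\infty$. On this family the greedy algorithm of~\cite{CGW} advances at every step and never stops. On the other hand, the family
\begin{equation}\label{eq:sign}
P(\omega)=\{x\in[-1,1]\colon \omega x\ge\omega,\ \omega x\ge-\omega\},\qquad\omega\in[-1,1],
\end{equation}
is hit by $\{-1,1\}$, although no point hits all the members with $\omega$ near $0$. So a finite hitting set need not come from an open cover of $\Omega$.

In~\cite{CGW}, the size of the hitting set is either given or appears as a parameter of the running time. We address the question that comes before it:

\begin{quote}
\textit{If an affine family of polyhedra can be hit by finitely many points, how many points may be needed, and how hard is it to recognize such a family?}
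\end{quote}

\subsection{Context: the number of policies in finite adaptability}\label{s:context}

In the $k$-adaptability problem of Bertsimas and Caramanis~\cite{BC}, one chooses a first-stage decision $x_f\in\RR^\ell$ and $k$ second-stage policies in $\RR^d$ before the scenario $\omega\in\Omega$ is known. Such a \emph{solution} has \emph{cost} at most $t$ if the policies form a hitting set of the affine family
\begin{equation}\label{eq:fa}
P_{x_f,t}(\omega)=\{x\in\RR^d\colon A_f(\omega)x_f+A_s(\omega)x\le b(\omega),\ \ c_f^Tx_f+c_s(\omega)^Tx\le t\};
\end{equation}
see~\cite[Section~2.2]{CGW}. Here $A_f$, $A_s$, $b$ and $c_s$ are affine, and all data are again integers of absolute value at most $2^L$. Let $t^*$ be the infimum of the costs of all solutions, over all $k$. A user who increases $k$ in search of a solution of finite cost, or of cost $t^*$, needs to know when to stop.

\subsection{Our results}

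\noindent\emph{Size.} Our main result bounds every finite hitting number.

\begin{theorem}\label{thm:gap}
There is an absolute constant $c$ such that every affine family of polyhedra with $\tau<\infty$ satisfies
\[
\text{\rm(i)}\quad \log_2\tau\le L\,(d+1)^{(p+1)^c}
\qquad\text{and}\qquad
\text{\rm(ii)}\quad\log_2\tau\le L\,(p+1)^4\,2^{(d+1)^c}.
\]
\end{theorem}

\noindent
The intervals $[\omega,\omega+2^{-L}]$, for $\omega\in[0,1]$, show that the linear dependence on $L$ is optimal. The two levels of exponentiation are also necessary.

\begin{theorem}\label{thm:lower}
For all integers $p,s,L\ge1$, there is an affine family of polytopes with domain $[0,1]^p$, in dimension $d=p(s+1)+1$ and with $O(d)$ constraints, such that $L s^p-1\le\log_2\tau<\infty$.
\end{theorem}

\noindent
With $s=2$ and $L=1$, this gives $2^{2^p-1}\le\tau<\infty$ with $O(p)$ variables, $O(p)$ constraints and coefficients in $\{0,\pm1,\pm2\}$.

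The proof of Theorem~\ref{thm:gap} also yields a gap theorem for families that are neither convex nor closed.

\begin{theorem}\label{thm:sa}
Let $\Omega\subseteq\RR^p$ and $X\subseteq\RR^p\times\RR^d$ be defined by quantifier-free formulas whose polynomials have degree at most $D\ge2$ and integer coefficients of absolute value at most $2^L$. Let $N\ge2$ bound $d$, $p$ and the number of distinct monomials in $\omega$ that occur in these polynomials. If the sets $X(\omega)=\{x\colon(\omega,x)\in X\}$, $\omega\in\Omega$, have a finite hitting set, then they have one of size at most $2^{LD^{N^c}}$, where $c$ is an absolute constant.
\end{theorem}

\medskip
\noindent\emph{Complexity.} Let $\forall\RR$ be the class of problems whose complement reduces in polynomial time to the existential theory of the reals. All complexity statements refer to the Turing model.

\begin{theorem}\label{thm:complexity}
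Deciding whether an affine family of polyhedra has a finite hitting set is
\begin{itemize}
\item[(i)] $\forall\RR$-complete, and remains hard if all members are nonempty polytopes;
\item[(ii)] $\coNP$-complete for every constant $p\ge1$, when $d$ is part of the input;
\item[(iii)] $\coNP$-complete for every constant $d\ge1$, when $p$ is part of the input;
\item[(iv)] solvable in polynomial time for every constant $d$ and $p$.
\end{itemize}
\end{theorem}

\noindent
The table summarizes the largest finite value of $\tau$, in terms of the input size, and the complexity of deciding finiteness.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $p$ constant & $p$ in the input\\ \hline
$d$ constant & $2^{\Theta(L)}$, polynomial time & exponential, $\coNP$-complete\\
$d$ in the input & exponential, $\coNP$-complete & doubly exponential, $\forall\RR$-complete
\end{tabular}
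\end{center}

\medskip
\noindent\emph{Finite adaptability.} We obtain the following stopping rule.

\begin{corollary}\label{cor:fa}
There is an absolute constant $c$ with the following property. If the problem of Section~\ref{s:context} has, for some $k$, a solution of finite cost (respectively, of cost $t^*\in\RR$), then it has one with $\log_2k\le L\,(d+1)^{(p+\ell+1)^c}$. For constant $d$, $p$ and $\ell$, one can compute $t^*$ and decide whether it is attained in polynomial time.
\end{corollary}

\subsection{Background and related works}

\subsubsection{Hitting sets and numbers of policies}

The closest work is~\cite{CGW}. It gives a strongly polynomial test for $\tau\le k$ when $k$, $d$ and $p$ are constant. For one-parameter families of polytopes in constant dimension, it also computes a finite $\tau$ with $O(\tau m^2)$ real operations. By Theorem~\ref{thm:gap}, the factor $\tau$ in this bound is $2^{O(L)}$. Poss, Kurtz, Goerigk and Henke~\cite{PKGH} study the complexity of many variants of $k$-adaptability, with $k$ given and $A_s$ constant.

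Kedad-Sidhoum, Medvedev and Meunier~\cite{KMM} exhibit a feasible two-stage problem that is infeasible for every $k$. They also prove, by extracting a finite subcover from an open cover, that $t^*$ is the two-stage optimum under a continuity assumption. Rezaei, Wei and Han~\cite{RWH} give convergence rates under strict feasibility and H\"older continuity. Upper bounds on the number of policies needed for exact optimality are known when only the objective is uncertain, or when the policies range over a finite set~\cite{HKW,Kurtz}. El Housni and Goyal~\cite{EG} show that polynomially many policies can be far from optimal. We know of no earlier bound for continuous policies under arbitrary affine uncertainty, even in constant dimension.

\subsubsection{Related notions in geometry and logic}

Hitting sets of semi-algebraic and o-minimal families were studied by Matou\v{s}ek~\cite{Mat}, Peterzil and Pillay~\cite{PP} and And\'ujar Guerrero~\cite{AG}. These authors derive finite hitting sets from intersection hypotheses such as the $(p,q)$-property. In Theorem~\ref{thm:sa} the only hypothesis is finiteness, and the bound depends on the arithmetic of the description.

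Several of our ingredients are classical. Writing a vector as a sum of terms of rapidly decreasing size is in the spirit of Frank and Tardos~\cite{FT}. Lemma~\ref{lem:arc} is a standard compactness argument combined with the lexicographic description of ordered vector spaces~\cite{HW}. Theorem~\ref{thm:lower} relies on the familiar device of repeated powering. Our $\coNP$-hardness proofs adapt the parabola constructions of Pardalos and Vavasis~\cite{PV} and Matsui~\cite{Matsui}. The main new ingredient is the covering theorem of Section~\ref{s:cover}.

\section{Cones, formulas and heights}

\subsection{Linear families}

Put $n=p+1$. Write each inequality defining $\Omega$ as $g(1,\omega)\ge0$, with $g$ a linear form on $\RR^n$. Let $K$ be the cone on which these forms and the first coordinate are nonnegative. It is the closure of $\{t(1,\omega)\colon t>0,\ \omega\in\Omega\}$. Identify $\omega$ with $(1,\omega)$, extend $A$ and $b$ to linear maps on $\RR^n$, and set
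\[
P(w)=\{x\in\RR^d\colon A(w)x\le b(w)\},\qquad \dual P(x)=\{w\in\RR^n\colon x\in P(w)\}.
\]
This is the homogeneous form of the duality of~\cite{CGW}. Each $\dual P(x)$ is a closed convex cone defined by $m$ linear forms. Hence a finite set $S$ hits $P(\Omega)$ if and only if the cones $\dual P(x)$, $x\in S$, cover $K$, and $\tau(P(\Omega))=\tau(P(K))$. We call $P(K)$ a \emph{linear family}. Our upper bounds and algorithms apply to linear families over any polyhedral cone $K\subseteq\RR^n$, with $n\ge2$.

\subsection{Semi-algebraic sets}

Let $D\ge2$ and $B\ge1$ be integers. A set has \emph{complexity} $(D,B)$ if it is a Boolean combination of sign conditions on polynomials of degree at most $D$ with integer coefficients of absolute value at most $2^B$. The number of polynomials is not restricted.

\begin{theorem}[{see \cite[Theorems~14.14 and~14.16]{BPR}}]\label{thm:qe}
Consider a prenex formula with a bounded number of quantifier blocks, $N\ge2$ variables in total, and atoms of complexity $(D,B)$. The set it defines has complexity $(\Delta,B\Delta)$ with $\Delta=D^{N^{O(1)}}$. If $N$ is constant, an equivalent quantifier-free formula (a truth value, if no variable is free) can be computed in time polynomial in $D$, $B$ and the length of the formula.
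\end{theorem}

We write $h(t)$ for the absolute logarithmic Weil height of an algebraic number $t$; see~\cite[Sections~1.5 and~1.6]{BG}. If $t\neq0$ has degree $e$ and minimal polynomial $\sum_j a_jT^j$ over $\mathbb Z$, then
\begin{equation}\label{eq:height}
|t|\ge\exp(-e\,h(t))\qquad\text{and}\qquad \max_j|a_j|\le2^e\exp(e\,h(t)).
\end{equation}

\begin{lemma}\label{lem:boundary}
Let $X\subseteq\RR^N\times\RR$ have complexity $(D,B)$, and let $z\in\RR^N$ have algebraic coordinates of height at most $\eta$. Every boundary point $t$ of the fiber $\{t'\colon(z,t')\in X\}$ has degree at most $D$ over $\QQ(z)$, and $h(t)\le1+B+ND(\eta+1)$.
\end{lemma}

\begin{proof}
Some polynomial $f$ in the description of $X$ satisfies $f(z,t)=0$ and $f(z,\cdot)\not\equiv0$, as otherwise all signs would be constant near $t$. Write $f(z,T)=\sum_ja_jT^j$, with leading coefficient $a\ne0$. For each place $\nu$ of $\QQ(z,t)$, let $|\cdot|_\nu$ be the absolute value extending a standard one of $\QQ$. Cauchy's bound on roots gives
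\[
\max(1,|t|_\nu)\le \gamma_\nu\,\frac{\max_j|a_j|_\nu}{|a|_\nu}\le \frac{\gamma'_\nu}{|a|_\nu}\prod_{i=1}^N\max(1,|z_i|_\nu)^D,
\]
where $\gamma_\nu=2$ and $\gamma'_\nu=2^{B+1}(D+1)^N$ at archimedean places, and $\gamma_\nu=\gamma'_\nu=1$ elsewhere. Take logarithms and sum over $\nu$ with the usual weights. The terms in $a$ cancel by the product formula.
\end{proof}

\subsection{Linear systems}

Consider a system $Mx\le\rho$ in $d$ variables. Choose $j\le d+1$ rows of $M$, $j-1$ columns, and a sign. The associated \emph{cofactor vector} has as entries the maximal minors of this $j\times(j-1)$ submatrix, with alternating signs starting from the chosen one, and has zero entries in the other rows. An empty minor equals $1$.

\begin{lemma}\label{lem:farkas}
Over any ordered field, $Mx\le\rho$ is infeasible if and only if some cofactor vector $y$ satisfies
\begin{equation}\label{eq:farkas}
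y\ge0,\qquad y^TM=0,\qquad y^T\rho<0.
\end{equation}
In particular, feasibility depends only on the signs of the minors of $(M\,|\,\rho)$.
\end{lemma}

\begin{proof}
By Farkas' lemma, the system is infeasible if and only if the pointed cone $\{y\ge0\colon y^TM=0\}$ contains a vector with $y^T\rho<0$. In that case one of its extreme rays does. The $j$ rows in the support of this ray have a unique linear dependency up to scaling, so they have rank $j-1\le d$. Cramer's rule, applied to $j-1$ independent columns, shows that a cofactor vector spans the ray. Finally, for a cofactor vector, every quantity in~\eqref{eq:farkas} is zero or a minor up to sign.
\end{proof}

\section{Covering space by few small cones}\label{s:cover}

For a tuple $v=(v_1,\dots,v_n)$ of arbitrary vectors of $\RR^n$, let $\pos(v)=\{\sum_it_iv_i\colon t_1,\dots,t_n>0\}$. Signs take values in $\{-1,0,1\}$. All our upper bounds on $\tau$ come from the following statement.

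\begin{proposition}\label{prop:cover}
Let $n\ge2$, let $\cS\subseteq(\RR^n)^n$ have complexity $(D,B)$, and call the cones $\pos(v)$, $v\in\cS$, \emph{small}. Suppose that there is a finite set $\cA$ of linear forms on $\RR^n$ such that $v\in\cS$ whenever each $f\in\cA$ has constant sign on $\pos(v)$. Then $\RR^n$ is covered by at most $2^{BD^{n^{O(1)}}}$ small cones.
\end{proposition}

Nothing is assumed about the size or the coefficients of $\cA$. If the interiors of the small cones covered the unit sphere, it would suffice to bound a Lebesgue number. In general, they miss a set that lies in finitely many proper subspaces. Near such a subspace we describe a vector by two directions, one along the subspace and one across it, and repeat the argument. We will see that the subspaces can be defined from $\cS$ alone, and that the recursion has depth at most $\binom n2$.

Throughout this section, $\Delta$ denotes a quantity $D^{n^{O(1)}}$, with an absolute implied constant that may change from one occurrence to the next.

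\subsection{Frames and bad directions}

A \emph{frame} is a sequence $V=(V_1,\dots,V_r)$, $r\ge1$, of nonzero, pairwise orthogonal subspaces of $\RR^n$. They need not span $\RR^n$. We encode $V$ by the matrices of the orthogonal projections onto the $V_i$, which have at most $n^3$ \emph{entries} in total. A \emph{direction} is a tuple $u=(u_1,\dots,u_r)$ of unit vectors $u_i\in V_i$. The directions form a compact space $U(V)$ for the distance $\max_i\|u_i-u_i'\|$.

A vector $w$ is \emph{$\delta$-graded} by $V$, with direction $u\in U(V)$, if
\[
w=t_1u_1+\dots+t_ru_r\quad\text{with all $t_i>0$, and } t_{i+1}\le\delta t_i\text{ for }i<r.
\]
A direction $u$ is \emph{$\delta$-good} if one small cone contains all the $\delta$-graded vectors whose direction is at distance at most $\delta$ from $u$. In that case $u$ is $\delta'$-good for all $0<\delta'\le\delta$, and every direction within distance $\delta/2$ of $u$ is $\delta/2$-good. Let $Z(V)$ be the set of \emph{bad} directions, those that are $\delta$-good for no $\delta>0$. It is semi-algebraic.

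\begin{lemma}\label{lem:bad}
For every $u\in Z(V)$, there are an index $i$ and a form $f\in\cA$ that vanishes at $u_i$ but not on all of $V_i$.
\end{lemma}

\begin{proof}
Suppose that there is no such pair; we show that $u$ is not bad. Let $n_i=\dim V_i$. Choose a basis $e_{i1},\dots,e_{in_i}$ of $V_i$ with average $u_i$, so close to $u_i$ that $f(e_{ij})$ and $f(u_i)$ have the same sign for all $f\in\cA$ and all $j$. For $\eta>0$, the vectors
\[
v_{ij}=u_1+\eta u_2+\dots+\eta^{i-2}u_{i-1}+\eta^{i-1}e_{ij}
\]
form a basis of $V_1\oplus\dots\oplus V_r$. Pad them with zero vectors to obtain an $n$-tuple $v$.

Let $f\in\cA$. If $f$ vanishes on every $V_i$, it vanishes on $\pos(v)$. Otherwise, let $V_{i_0}$ be the first subspace on which it does not vanish. Then $f(v_{ij})=0$ for $i<i_0$, and for small $\eta$, $f(v_{ij})$ has the sign of $f(u_{i_0})\neq0$ for all $i\ge i_0$. We can therefore fix $\eta$ so that every $f\in\cA$ has constant sign on $\pos(v)$. This cone is then small.

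Let $w=\sum_it_iu'_i$ be $\delta$-graded, with $u'$ at distance at most $\delta$ from $u$. Write $u'_i=\sum_j\alpha_{ij}e_{ij}$, and take $\delta<\eta/4$ small enough to ensure $\frac1{2n_i}\le\alpha_{ij}\le\frac2{n_i}$. Write $w=\sum\lambda_{ij}v_{ij}$ and put $\Lambda_i=\sum_{i'\ge i}\sum_j\lambda_{i'j}$, with $\Lambda_{r+1}=0$. Comparing the coefficients of $e_{ij}$ gives
\[
\eta^{i-1}\left(\lambda_{ij}+\Lambda_{i+1}/n_i\right)=t_i\alpha_{ij}.
\]
Summing over $j$ yields $\eta^{i-1}\Lambda_i\le2t_i$ for every $i$, and so $\eta^{i-1}\Lambda_{i+1}\le2\delta t_i/\eta$. Hence $\eta^{i-1}\lambda_{ij}\ge\frac{t_i}{n_i}\left(\frac12-\frac{2\delta}\eta\right)>0$. Thus $w\in\pos(v)$, and $u$ is $\delta$-good.
\end{proof}

We now replace the unknown forms of $\cA$ by subspaces that depend only on $\cS$. Call a pair $(i,E)$ \emph{critical} for $V$ if $E\ne V_i$ and there is an open ball $O$ of $U(V)$, meeting $Z(V)$, such that $E$ is the linear span of $\{u_i\colon u\in Z(V)\cap O\}$. Note that $E\ne\{0\}$.

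\begin{lemma}\label{lem:critical}
Every frame $V$ has finitely many critical pairs. For every $u\in Z(V)$, there is a critical pair $(i,E)$ with $u_i\in E$.
\end{lemma}

\begin{proof}
The semi-algebraic set $Z(V)$ is a finite union of connected real analytic submanifolds $M_1,\dots,M_s$~\cite[Proposition~2.9.10]{BCR}. A linear form in $u_i$ that vanishes on a nonempty open subset of $M_j$ vanishes on all of $M_j$. So, whenever $O$ meets $M_j$, the span of $\{u_i\colon u\in M_j\cap O\}$ equals the span $E_{ij}$ of $\{u_i\colon u\in M_j\}$. Every critical subspace is thus a sum of some of the $E_{ij}$, which proves the first claim.

Let $u\in Z(V)$ and let $O$ be an open ball around $u$. By Lemma~\ref{lem:bad}, the nonempty space $Z(V)\cap O$ is covered by finitely many closed sets $\{u'\colon f(u'_i)=0\}$, with $f$ nonzero on $V_i$. One of them has nonempty interior in $Z(V)\cap O$, so it contains $Z(V)\cap O'$ for some open ball $O'\subseteq O$ meeting $Z(V)$. This ball defines a critical pair $(i,E)$, and $O$ contains a direction $u'$ with $u'_i\in E$. As $O$ is arbitrary, $u$ lies in the closure of the union of the sets $\{u'\colon u'_i\in E\}$ over all critical pairs. By the first claim, this union is closed.
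\end{proof}

\subsection{Refining a frame}

Let $(i,E)$ be critical for $V$, and let $E'\ne\{0\}$ be the orthogonal complement of $E$ in $V_i$. This pair gives the following \emph{children} of $V$:
\[
\begin{array}{ll}
(V_1,\dots,V_{i-1},\ E,\ E'\oplus V_{i+1},\ V_{i+2},\dots,V_r)&\text{if }i<r,\\[3pt]
(V_1,\dots,V_{r-1},\ E,\ E')\quad\text{and}\quad(V_1,\dots,V_{r-1},\ E)&\text{if }i=r.
\end{array}
\]

\begin{lemma}\label{lem:descent}
Let $0<\eps\le1/2$. If $w$ is $\eps/4$-graded by $V$ and its direction is at distance less than $\eps/4$ from $Z(V)$, then $w$ is $\eps$-graded by a child of $V$.
\end{lemma}

\begin{proof}
Write $w=\sum_jt_ju_j$. By Lemma~\ref{lem:critical}, there is a critical pair $(i,E)$ such that $u_i$ is at distance less than $\eps/4$ from $E$. Decompose $t_iu_i=a+a'$ with $a\in E$ and $a'\in E'$. Then $\|a'\|\le\eps t_i/4$ and $t_i/2\le\|a\|\le t_i$.

If $i<r$, the components of $w$ in positions $i$ and $i+1$ of the child are $a$ and $a'+t_{i+1}u_{i+1}$, and the other components are unchanged. By orthogonality and the triangle inequality,
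\[
t_{i+1}\le\|a'+t_{i+1}u_{i+1}\|\le\eps t_i/2\le\eps\|a\|.
\]
Together with $0<\|a\|\le t_i$, this gives all the required inequalities. If $i=r$, we have $\|a'\|\le\eps\|a\|$; we use the first child if $a'\ne0$ and the second one if $a'=0$.
\end{proof}

Let $\cF_0$ consist of the single frame $(\RR^n)$. Let $\cF_{j+1}$ be the set of children of the frames of $\cF_j$, and let $\cF=\bigcup_j\cF_j$. Put $J=\binom n2$.

\begin{lemma}\label{lem:depth}
The set $\cF_j$ is empty for $j>J$.
\end{lemma}

\begin{proof}
Let $\kappa(V)=\sum_{i=1}^r\bigl(n-\dim(V_1\oplus\dots\oplus V_i)\bigr)$. Its terms are distinct elements of $\{0,\dots,n-1\}$, so $0\le\kappa(V)\le J$. Passing to a child given by $(i,E)$ increases the $i$th term by $\dim E'\ge1$, leaves the others unchanged, and possibly appends a nonnegative term.
\end{proof}

\subsection{Quantitative estimates}

Fix the length $r$ of the frame. The statement ``$u$ is $\delta$-good for $V$'' reads: there is $v\in\cS$ such that for all admissible $u'$ and $t_1,\dots,t_r$, there are $\lambda_1,\dots,\lambda_n>0$ with $\sum t_iu'_i=\sum\lambda_jv_j$. One more quantifier expresses ``$u\in Z(V)$''. The statement ``$(i,E)$ is critical'' says that $E\neq V_i$ and that there are a ball $O$ and $n$ points of $Z(V)\cap O$ whose $i$th components span $E$, such that all points of $Z(V)\cap O$ have their $i$th component in $E$.

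These statements, and the statement ``$V'$ is a child of $V$'', can thus be put in prenex form with a bounded number of blocks, $n^{O(1)}$ variables and atoms of complexity $(D,O(B))$. By Theorem~\ref{thm:qe}, they define sets of complexity $(\Delta,B\Delta)$. The frame $V$ is a free variable here, so quantifiers are eliminated once, and not at each level of the recursion.

\begin{lemma}\label{lem:frames}
The entries of each $V\in\cF$ generate a number field of degree at most $\Delta$ and have height at most $B\Delta$. Moreover, $|\cF|\le2^{B\Delta}$.
\end{lemma}

\begin{proof}
For each $r$, the set of pairs $(V,t)$ such that $V$ is a frame of length $r$ and $t$ is an entry of a child of $V$ has complexity $(\Delta_0,B\Delta_0)$, for some fixed $\Delta_0=D^{n^{O(1)}}$. Its fibers are finite by Lemma~\ref{lem:critical}, so all their points are boundary points. By Lemma~\ref{lem:boundary}, passing to a child multiplies the degree of the field by at most $\Delta_0^{n^3}$, and turns a height bound $\eta\ge B$ into
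\[
1+B\Delta_0+n^3\Delta_0(\eta+1)\le4n^3\Delta_0\,\eta.
\]
The entries of $(\RR^n)$ are $0$ and $1$, and by Lemma~\ref{lem:depth} there are at most $J$ steps. This gives degree at most $\Delta_0^{n^3J}$ and height at most $B(4n^3\Delta_0)^J$. By~\eqref{eq:height}, each entry is then a root of a nonzero integer polynomial of degree at most $\Delta$ with coefficients at most $2^{B\Delta}$. Counting these polynomials and their roots bounds $|\cF|$.
\end{proof}

\begin{lemma}\label{lem:lebesgue}
There is an integer $\Gamma$, with $3\le\Gamma\le\Delta$, such that the following holds for every $V\in\cF$ and every $\eps=2^{-s}$ with $s\ge B$ an integer: every direction at distance at least $\eps/4$ from $Z(V)$ is $\eps^\Gamma$-good.
\end{lemma}

\begin{proof}
Let $Y$ be the compact set of these directions; it is $U(V)$ if $Z(V)=\emptyset$. Each $u\in Y$ is $\delta_u$-good for some $\delta_u>0$, and finitely many of the open balls with center $u$ and radius $\delta_u/2$ cover $Y$. Hence the set of $\delta\in(0,1]$ such that all of $Y$ is $\delta$-good is an interval with endpoints $0$ and $\delta^*>0$.

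By Theorem~\ref{thm:qe}, this interval is the fiber over $(V,\eps)$ of a set of complexity $(\Delta,B\Delta)$. By Lemmas~\ref{lem:boundary} and~\ref{lem:frames}, $\delta^*$ has degree at most $\Delta$ and height at most $s\Delta$. Then~\eqref{eq:height} gives $\delta^*>2^{-s\Gamma}$ for a suitable $\Gamma$ independent of $V$ and $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

For $0\le j\le J+1$, put $\eps_j=2^{-B\Gamma^{J+1-j}}$, so that $\eps_j=\eps_{j+1}^\Gamma\le\eps_{j+1}/4$ for $j\le J$. For $j\le J$ and $V\in\cF_j$, let $Y_{V,j}$ be the set of directions at distance at least $\eps_{j+1}/4$ from $Z(V)$. Choose a maximal $\eps_j$-separated subset of $Y_{V,j}$. It has at most $(3/\eps_j)^n$ points, because $U(V)$ lies in the unit ball of a normed space of dimension at most $n$. Each of these points is $\eps_j$-good by Lemma~\ref{lem:lebesgue}, and we select a small cone witnessing this. We also select $\pos(0,\dots,0)=\{0\}$, which is small. The number of selected cones is at most
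\[
1+(J+1)\,|\cF|\,(3/\eps_0)^n\le2^{B\Delta}.
\]

Let $w\ne0$. It is $\eps_0$-graded by $(\RR^n)$. Let $j\le J$ be the largest index such that $w$ is $\eps_j$-graded by some $V\in\cF_j$. The direction of $w$ belongs to $Y_{V,j}$: otherwise, by Lemma~\ref{lem:descent}, $w$ would be $\eps_{j+1}$-graded by a frame of $\cF_{j+1}$, contradicting the choice of $j$ or Lemma~\ref{lem:depth}. So this direction is within distance $\eps_j$ of a chosen point, and the cone selected for that point contains $w$.\qed

\section{Bounds on the hitting number}

\subsection{Few parameters}

Let $P(K)$ be a linear family, possibly with real coefficients. Let $\cS_P$ be the set of $v\in(\RR^n)^n$ such that
\begin{itemize}
\item[(a)] one of the forms $g$ defining $K$ is negative on $\pos(v)$, or
\item[(b)] $P(v_1)\cap\dots\cap P(v_n)\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{lem:apply}
If $\tau(P(K))<\infty$ and $\cS_P$ has complexity $(D,B)$, then $\log_2\tau(P(K))\le BD^{n^{O(1)}}$.
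\end{lemma}

\begin{proof}
Let $S$ be a finite hitting set. Let $\cA$ consist of the forms defining $K$ and the cones $\dual P(x)$, $x\in S$. Suppose that they all have constant sign on $\pos(v)$ and that (a) fails. Then $\pos(v)\subseteq K$, so $\pos(v)$ meets some $\dual P(x)$ with $x\in S$, and is therefore contained in it. As $\dual P(x)$ is closed, it contains every $v_i$, and (b) holds. Proposition~\ref{prop:cover} thus applies to $\cS_P$.

In the resulting cover, every cone $\pos(v)$ that meets $K$ satisfies (b). A point of $P(v_1)\cap\dots\cap P(v_n)$ hits $P(w)$ for all $w\in\pos(v)$, so one point per cone suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(i)]
Condition (a) says that, for some $g$, the numbers $g(v_i)$ are nonpositive and not all zero. By Lemma~\ref{lem:farkas}, condition (b) depends only on the signs of minors of order at most $d+1$, whose entries are linear forms in one of the $v_i$. These minors have degree at most $d+1$ and coefficients at most $(d+1)!\,(n2^L)^{d+1}$. So $\cS_P$ has complexity $(d+1,L(dn)^{O(1)})$, and Lemma~\ref{lem:apply} gives $\log_2\tau\le L(d+1)^{n^{O(1)}}$.
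\end{proof}

\subsection{Low ambient dimension}

For a set $I$ of at most $d+1$ constraints, let $P_I$ be the family defined by these constraints alone.

\begin{lemma}\label{lem:helly}
If $\tau(P_I(K))\le T$ for every such $I$, then $\tau(P(K))\le(2N+1)^n$, where $N=(m+1)^{d+1}(d+1)T$.
\end{lemma}

\begin{proof}
Take a hitting set $S_I$ of size at most $T$ for each $I$. The cones $\dual{P_I}(x)$, $x\in S_I$, are defined by at most $N$ linear forms in total. Their arrangement has at most $\sum_{j\le n}2^j\binom Nj\le(2N+1)^n$ relatively open faces. Let $F$ be a face that meets $K$. For every $I$, it lies in some $\dual{P_I}(x)$. So any $d+1$ of the $m$ convex sets
\[
\{x\in\RR^d\colon x\text{ satisfies the $i$th constraint of $P(w)$ for all }w\in F\},\qquad1\le i\le m,
\]
intersect. By Helly's theorem they all do, and one point hits $P(w)$ for all $w\in F$.
\end{proof}

Let $q=(d+1)^2$, and let $G$ be the set of integer points of $K$ with coordinates at most $n!\,2^{nL}$ in absolute value. For $z\in G^q$, define a linear family over the orthant $\RR^q_{\ge0}$ by $P_{I,z}(\lambda)=P_I(\sum_j\lambda_jz_j)$.

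\begin{lemma}\label{lem:cara}
The members of $P_I(K)$ are exactly the members of the families $P_{I,z}$, $z\in G^q$.
\end{lemma}

\begin{proof}
The intersection of $K$ with any orthant is a pointed cone, whose extreme rays meet $G\setminus\{0\}$ by Cramer's rule. So $G$ generates $K$. The polyhedron $P_I(w)$ depends only on $\pi(w)$, where the linear map $\pi$ lists the at most $q$ coefficients of the constraints in $I$. By Carath\'eodory's theorem, each point of $\pi(K)$ is a nonnegative combination of $q$ points of $\pi(G)$. The converse inclusion holds because $G\subseteq K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(ii)]
A finite hitting set of $P(K)$ hits every $P_{I,z}$. Such a family has $q$ parameters and coefficients at most $2^{O(n^2L)}$. The bound just proved for linear families gives $\log_2\tau(P_{I,z})\le n^2L\,2^{(d+1)^{O(1)}}$. Since $\log_2|G|=O(n^3L)$, Lemma~\ref{lem:cara} gives $\log_2\tau(P_I(K))\le n^3L\,2^{(d+1)^{O(1)}}$. After removing repeated constraints, $m\le 2^{O(ndL)}$. We conclude with Lemma~\ref{lem:helly}.
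\end{proof}

\subsection{Semi-algebraic families}

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Let $\mu\colon\RR^p\to\RR^N$ list the monomials in $\omega$, padded with zeros. Let $\cS$ be the set of $v\in(\RR^N)^N$ for which a single point hits all the sets $X(\omega)$ with $\omega\in\Omega$ and $\mu(\omega)\in\pos(v)$. This is an $\exists\forall$ statement in $N^{O(1)}$ variables, so $\cS$ has complexity $(\Delta,L\Delta)$ with $\Delta=D^{N^{O(1)}}$.

For fixed $x$, each polynomial defining $X$ is a linear form in $\mu(\omega)$. Let $\cA$ collect these forms, for $x$ in a finite hitting set $S$. If they have constant signs on $\pos(v)$, then all the sets $X(\omega)$ with $\mu(\omega)\in\pos(v)$ contain the same points of $S$, so $v\in\cS$. Apply Proposition~\ref{prop:cover} and take one point per cone.
\end{proof}

\subsection{A doubly exponential lower bound}

Call an affine family \emph{strict} if each member has a point that satisfies strictly all the constraints that depend on the parameter. Such a point also hits all nearby members. So, as in~\cite{KMM}, a strict family with compact domain has a finite hitting set.

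\begin{lemma}\label{lem:tolerance}
Let $R(\Xi)$ be an affine family of polytopes over a polytope $\Xi$, such that each $R(\xi)$ has a point satisfying all its constraints strictly. Let $\varphi(\xi,y)$ be affine in each of $\xi$ and $y$, and put $\Phi(\xi)=\max_{y\in R(\xi)}\varphi(\xi,y)$. Consider the affine family of polytopes
\[
P(\xi,\theta)=\{(y,z)\colon y\in R(\xi),\ |z-\theta|\le\varphi(\xi,y)\},\qquad(\xi,\theta)\in\Xi\times[0,1].
\]
Its hitting number $\tau$ is finite if and only if $\Phi>0$ on $\Xi$. In that case $\tau\ge1/(2\Phi(\xi))$ for every $\xi\in\Xi$.
\end{lemma}

\begin{proof}
The points satisfying all constraints strictly are dense in $R(\xi)$. If $\Phi(\xi)>0$, one of them has $\varphi(\xi,y)>0$, and then $(y,\theta)$ satisfies all constraints of $P(\xi,\theta)$ strictly. So $P$ is strict if $\Phi>0$ on $\Xi$. Conversely, fix $\xi$. A point $(y,z)$ can hit $P(\xi,\theta)$ only if $|z-\theta|\le\Phi(\xi)$. A hitting set of finite size $k$ must deal with every $\theta\in[0,1]$, so $2k\Phi(\xi)\ge1$.
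\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Xi=[0,1]^{p-1}$, with coordinates $\xi_1,\dots,\xi_{p-1}$, and put $\xi_0=2^{-L}$ and $\xi_p=0$. Define $R(\xi)$, in the $p(s+1)$ variables $y_{i,j}$, by
\[
0\le y_{i,0}\le1,\qquad-1\le y_{i,j}\le\xi_i\,y_{i,j-1}\qquad(0\le i<p,\ 1\le j\le s),
\]
multiplying the constraints that involve $\xi_0$ by $2^L$. The point with $y_{i,0}=1/2$ and $y_{i,j}=-j/(s+1)$ for $j\ge1$ satisfies all constraints strictly. Let $\varphi(\xi,y)=\sum_{i<p}(y_{i,s}-\xi_{i+1}y_{i,0})$. The largest possible value of $y_{i,s}$, given $y_{i,0}$, is $\xi_i^s\,y_{i,0}$. Hence
\[
\Phi(\xi)=\sum_{i=0}^{p-1}\max(0,\ \xi_i^s-\xi_{i+1}).
\]
If $\Phi(\xi)=0$, then $0=\xi_p\ge\xi_0^{s^p}>0$, which is absurd. So $\Phi>0$ on $\Xi$. At the point with $\xi_i=\xi_0^{s^i}$ for $0<i<p$, we have $\Phi(\xi)=2^{-Ls^p}$. Lemma~\ref{lem:tolerance} now gives the theorem.
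\end{proof}

\section{Deciding whether the hitting number is finite}

By Theorem~\ref{thm:lower}, a hitting set can be too large to serve as a certificate. We show that, by contrast, an infinite hitting number always has a short certificate over the reals.

\subsection{Certificates of infinity}

In this subsection, $P(K)$ is a linear family with real coefficients. For $u=(u_1,\dots,u_n)\in(\RR^n)^n$, put $v_j(\eps)=u_1+\eps u_2+\dots+\eps^{j-1}u_j$. For a linear form $f$, let $\sign_u(f)$ be the sign of the first nonzero term of $f(u_1),\dots,f(u_n)$, or $0$ if there is none. It is the sign of $f(v_n(\eps))$ for small $\eps>0$. For a cone $C=\{w\colon f_1(w)\ge0,\dots,f_s(w)\ge0\}$, the following are equivalent:
\begin{itemize}
\item[(1)] $\sign_u(f_i)\ge0$ for every $i$;
\item[(2)] $v_1(\eps),\dots,v_n(\eps)\in C$ for all sufficiently small $\eps>0$;
\item[(3)] $v_1(\eps),\dots,v_n(\eps)\in C$ for some $\eps>0$.
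\end{itemize}
Indeed, (1)$\Rightarrow$(2)$\Rightarrow$(3) is immediate. For (3)$\Rightarrow$(1), if $f_i(u_j)$ is the first nonzero term, then $f_i(v_j(\eps))=\eps^{j-1}f_i(u_j)$. When these conditions hold, we say that $u$ \emph{enters} $C$.

\begin{lemma}\label{lem:arc}
We have $\tau(P(K))=\infty$ if and only if some $u$ enters $K$ and enters no $\dual P(x)$.
\end{lemma}

\begin{proof}
Given such a $u$ and a finite set $S$, the vector $v_n(\eps)$ lies in $K\setminus\bigcup_{x\in S}\dual P(x)$ for small $\eps$. So $\tau=\infty$.

Conversely, if $\tau=\infty$, the sets $K\setminus\dual P(x)$ have the finite intersection property, and belong to a common ultrafilter $\cU$ on $\RR^n$. Each linear form $f$ has a well-defined constant sign $\sigma(f)$ on some member of $\cU$. A polyhedral cone belongs to $\cU$ if and only if $\sigma\ge0$ on its defining forms. It therefore suffices to find $u$ with $\sign_u=\sigma$.

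Suppose that $u_1,\dots,u_{j-1}$ are chosen, and let $F_j$ be the space of forms vanishing on them. If $\sigma=0$ on $F_j$, set $u_j=\dots=u_n=0$. Otherwise $F_j^+=\{f\in F_j\colon\sigma(f)=1\}$ is a nonempty convex set avoiding $0$. So some nonzero linear functional on $F_j$ is nonnegative on $F_j^+$. Write it as $f\mapsto f(u_j)$, and fix $f_0\in F_j^+$. If $f\in F_j$ and $\sigma(f)\ge0$, then $f+\eta f_0\in F_j^+$ for all $\eta>0$, whence $f(u_j)\ge0$. Applying this to $f$ and $-f$, we see that $\sigma(f)$ is the sign of $f(u_j)$ whenever $f\in F_j$ and $f(u_j)\ne0$. Since $\dim F_{j+1}=\dim F_j-1$, after at most $n$ steps we have $\sign_u=\sigma$.
\end{proof}

Let $M(u,\eps)x\le\rho(u,\eps)$ be the system of $mn$ inequalities defining $P(v_1(\eps))\cap\dots\cap P(v_n(\eps))$. Its cofactor vectors are polynomial in $(u,\eps)$, of degree at most $nd$ in $\eps$.

\begin{lemma}\label{lem:certificate}
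We have $\tau(P(K))=\infty$ if and only if there are a tuple $u$ entering $K$ and a vector $y$ of real polynomials in $\eps$ that satisfy~\eqref{eq:farkas}, with $M=M(u,\eps)$ and $\rho=\rho(u,\eps)$, for all sufficiently small $\eps>0$. Moreover, $y$ can be taken to be a cofactor vector.
\end{lemma}

\begin{proof}
If $u$ and $y$ exist, the system is infeasible for all small $\eps$, so by (2) $u$ enters no $\dual P(x)$. Conversely, if $u$ enters no $\dual P(x)$, then by (3) the system is infeasible for every real $\eps>0$. It is then infeasible over the field $\RR(\eps)$, ordered by the sign at small positive $\eps$, and Lemma~\ref{lem:farkas} provides a cofactor vector. We conclude with Lemma~\ref{lem:arc}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complexity}}

\subsubsection{Upper bounds}

The sign of a polynomial for small $\eps>0$ is that of its lowest nonzero coefficient. The conditions of Lemma~\ref{lem:certificate} are thus quantifier-free in $u$ and in the coefficients of $y$. Quantifying existentially over $u$ and over a vector $y$ of degree at most $nd$ gives a sentence of polynomial length equivalent to $\tau=\infty$. So the problem is in $\forall\RR$.

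If $n$ is constant, we guess the rows, columns and sign defining the cofactor vector. The minors involved have polynomial degree and a constant number of variables, so they can be expanded in polynomial time by interpolation. What remains is an existential sentence in the $n^2$ variables $u$, which Theorem~\ref{thm:qe} decides in polynomial time. So the problem is in $\coNP$. If $d$ is also constant, there are only polynomially many guesses, which proves~(iv).

If only $d$ is constant, Lemmas~\ref{lem:helly} and~\ref{lem:cara} show that $\tau=\infty$ if and only if some $P_{I,z}$ has infinite hitting number. We guess $I$ and $z$, which have polynomial size, and check that $z\in G^q$. Both dimensions of $P_{I,z}$ are constant, so the preceding algorithm applies. The problem is again in $\coNP$.

\subsubsection{Hardness for $\forall\RR$}

It is $\exists\RR$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution in $\Xi=[\frac12,2]^N$~\cite{AAM}. Write these equations as $f_e(\xi)=0$. For each $e$, give $R(\xi)$ a variable $\lambda_e\in[-1,1]$. If $f_e$ is affine, add the term $\lambda_ef_e(\xi)$ to $\varphi$. If $f_e=\xi_i\xi_j-1$, introduce a variable $y_e$ with $-3\le y_e\le\xi_i\lambda_e$, and add the term $\xi_jy_e-\lambda_e$.

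The point with all $\lambda_e=0$ and $y_e=-1$ satisfies all constraints strictly, and $\Phi(\xi)=\sum_e|f_e(\xi)|$. By Lemma~\ref{lem:tolerance}, the resulting family has a finite hitting set if and only if the system has no solution. Its members are polytopes, and they are nonempty because $\Phi\ge0$. This proves~(i).

\subsubsection{Hardness for $\coNP$}

Take an instance of \textsc{Subset Sum}, with positive integers $a_1,\dots,a_s$ of sum $\alpha$ and an integer target $a_0\in[0,\alpha]$. Define linear forms in $y=(\xi,\zeta)\in\RR^{2s}$ by $t_0=r_0=0$ and
\[
t_j=\frac{t_{j-1}+3\xi_j}4,\qquad r_j=\frac{r_{j-1}+6\zeta_j+9\xi_j}{16}.
\]
Let $Q$ be the nonempty polytope of points of $[0,1]^{2s}$ with $\sum_{j=1}^sa_j\xi_j=a_0$ and $\zeta_j\ge\xi_j+t_{j-1}-1$ for all $j$. Put $t=t_s$, $r=r_s$ and $\eta=16^{-s}/\alpha$. On $Q$ we have $t_j\in[0,1]$ and
\[
\xi_jt_{j-1}-\zeta_j\le\min\bigl(\xi_jt_{j-1},\,(1-\xi_j)(1-t_{j-1})\bigr)\le\xi_j(1-\xi_j).
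\]
Therefore
\begin{align*}
16(r_j-t_j^2)&=(r_{j-1}-t_{j-1}^2)+6(\zeta_j-\xi_jt_{j-1})+9\xi_j(1-\xi_j)\\
&\ge(r_{j-1}-t_{j-1}^2)+3\xi_j(1-\xi_j).
\end{align*}
If the instance has a solution $\xi\in\{0,1\}^s$, then $\zeta_j=\xi_jt_{j-1}$ gives a point of $Q$ with $r=t^2$. If it has none, then for any point of $Q$, rounding $\xi$ to a nearest binary vector changes $\sum_ja_j\xi_j$ by at least $1$. So some $\xi_j$ is at distance at least $1/\alpha$ from $\{0,1\}$, and $\xi_j(1-\xi_j)\ge1/(2\alpha)$. In that case $r-t^2>\eta$ on all of $Q$.

For $d=1$, take $\Omega=Q$ and
\[
P(y)=\{x\in\RR\colon t(y)\le x\le2,\ \ t(y)\,x\le r(y)-\eta\}.
\]
If the instance has a solution, some member is empty. Otherwise, any $x$ slightly larger than $t(y)$ shows that the family is strict.

For $p=1$, write $Q=\{y\ge0\colon Cy\ge\beta\}$, including the rows $-y_i\ge-1$, and view $r$ and $t$ as vectors. For $\omega\in[0,1]$, take
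\[
P(\omega)=\{(\lambda,z)\colon\lambda\ge0,\ \ C^T\lambda\le r-2\omega t,\ \ z\le\omega,\ \ \beta^T\lambda+\omega z\ge\eta\}.
\]
By linear programming duality, the maximum of $\beta^T\lambda+\omega z$ under the first three groups of constraints is
\[
\min_{y\in Q}\bigl(r(y)-2\omega t(y)\bigr)+\omega^2=\min_{y\in Q}\bigl(r(y)-t(y)^2+(t(y)-\omega)^2\bigr).
\]
If the instance has a solution, this vanishes for some $\omega$, and $P(\omega)$ is empty. Otherwise it exceeds $\eta$ for every $\omega$. Starting from a maximizer, we then slightly decrease $z$ and slightly increase the multipliers of the rows $-y_i\ge-1$. This shows that the family is strict.

In both constructions, $\tau<\infty$ if and only if the instance has no solution. Clearing denominators keeps the size polynomial, and dummy coordinates handle larger constant values of $d$ or $p$. This proves (ii) and~(iii).\qed

\subsection{Application to finite adaptability}

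\begin{proof}[Proof of Corollary~\ref{cor:fa}]
In this proof, $\Delta$ denotes a quantity $(d+1)^{(p+\ell+1)^{O(1)}}$. Let $T\subseteq\RR^{\ell+1}$ be the set of $(x_f,t)$ for which the family~\eqref{eq:fa} has a finite hitting set. Lemma~\ref{lem:certificate} defines the complement of $T$ by a formula $\exists u\,\exists\eps_0{>}0\,\forall\eps\in(0,\eps_0)\ \psi$, where $\psi$ is quantifier-free and contains a disjunction over the cofactor vectors. Its polynomials, in $(x_f,t,u,\eps)$, have degree at most $\Delta$ and coefficients at most $2^{L\Delta}$. By Theorem~\ref{thm:qe}, the set $T$, its subset $T^*$ of points with smallest last coordinate, and their coordinate projections have complexity $(\Delta,L\Delta)$.

Suppose that $T$ (respectively $T^*$) is nonempty. We choose a point $\theta$ in it, one coordinate at a time. The admissible values of the next coordinate form a nonempty fiber of one of the projections, hence a finite union of points and intervals. Such a set contains $0$, one of its boundary points, a boundary point shifted by $\pm1$, or the midpoint of two boundary points. Applying Lemma~\ref{lem:boundary} at each of the $\ell+1$ steps, we obtain a point $\theta$ whose coordinates have degree at most $\Delta$ and height at most $L\Delta$.

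By Thom's lemma~\cite[Proposition~2.5.4]{BCR}, a real algebraic number is determined by the signs of its minimal polynomial and of the derivatives of this polynomial. With~\eqref{eq:height}, this shows that $\{\theta\}$ has complexity $(\Delta,L\Delta)$. Describe $\cS_{P_\theta}$ by minors as in the proof of Theorem~\ref{thm:gap}(i), treating $\theta$ as a tuple of variables, and eliminate these variables. We find that $\cS_{P_\theta}$ has complexity $(\Delta,L\Delta)$. Lemma~\ref{lem:apply} then gives a hitting set of $P_\theta(\Omega)$ of size at most $2^{L\Delta}$, which is the required solution.

If $d$, $p$ and $\ell$ are constant, the formula for $T$ has polynomial length and a constant number of variables. Theorem~\ref{thm:qe} computes the projection of $T$ on the $t$-axis in polynomial time. Its infimum is $t^*$, which is infinite or algebraic, and $t^*$ is attained if and only if it belongs to this projection.
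\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item For constant $p$, Theorems~\ref{thm:gap} and~\ref{thm:lower} place the largest finite value of $\log_2\tau$ between the orders $Ld^{\,p}$ and $Ld^{\,p^{O(1)}}$. We do not know whether the exponent of $d$ is linear in $p$.

\item Theorem~\ref{thm:sa} covers ellipsoidal domains, strict inequalities and polynomial dependence on the parameter. Since ``$\tau\le k$'' is a first-order sentence for each $k$, it shows that the hitting number of any such family with rational coefficients, finite or not, is computable.

\item Theorem~\ref{thm:complexity} classifies the problem of deciding whether finite adaptability without first stage has a solution of a given cost for some $k$. We leave open its complexity when the dimension $\ell$ of the first stage is part of the input.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery problem is $\exists\RR$-complete. \emph{J. ACM} 69(1), 2022.

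\bibitem{AG} P.~And\'ujar Guerrero. Types, transversals and definable compactness in o-minimal structures. arXiv:2111.03802.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, second edition. Springer, 2006.

\bibitem{BC} D.~Bertsimas and C.~Caramanis. Finite adaptability in multistage linear optimization. \emph{IEEE Trans. Automat. Control} 55(12), 2010.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BG} E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{CGW} J.~Cardinal, X.~Goaoc and S.~Wajsbrot. Hitting and covering affine families of convex polyhedra, with applications to robust optimization. In \emph{MFCS 2025}, LIPIcs 345, article 33. arXiv:2504.16642.

\bibitem{EG} O.~El Housni and V.~Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. \emph{Math. Program.} 169, 2018.

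\bibitem{FT} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7, 1987.

\bibitem{HKW} G.~A.~Hanasusanto, D.~Kuhn and W.~Wiesemann. $K$-adaptability in two-stage robust binary programming. \emph{Oper. Res.} 63(4), 2015.

\bibitem{HW} M.~Hausner and J.~G.~Wendel. Ordered vector spaces. \emph{Proc. Amer. Math. Soc.} 3, 1952.

\bibitem{KMM} S.~Kedad-Sidhoum, A.~Medvedev and F.~Meunier. Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability. arXiv:2305.05399.

\bibitem{Kurtz} J.~Kurtz. Bounding the optimal number of policies for robust $K$-adaptability. arXiv:2409.12630.

\bibitem{Mat} J.~Matou\v{s}ek. Bounded VC-dimension implies a fractional Helly theorem. \emph{Discrete Comput. Geom.} 31, 2004.

\bibitem{Matsui} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9, 1996.

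\bibitem{PV} P.~M.~Pardalos and S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1, 1991.

\bibitem{PP} Y.~Peterzil and A.~Pillay. Generic sets in definably compact groups. \emph{Fund. Math.} 193, 2007.

\bibitem{PKGH} M.~Poss, J.~Kurtz, M.~Goerigk and D.~Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

\bibitem{RWH} Z.~Rezaei, N.~Wei and E.~Han. Scalable finite adaptability via polyhedral partition and learning. arXiv:2606.06927.

\end{thebibliography}

\end{document}
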